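# Trading scenarios for dimension in two-stage stochastic quadratic programming in a Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the $K$ scenarios of a two-stage problem can be replaced by one scenario with few convex quadratic constraints and many variables. We assume complete recourse and stages linked through a fixed number $n$ of linear functionals. Suppose that the second stage has a convex quadratic objective and $m_2$ linear constraints, with only the linear costs and right-hand sides random. Then $O(2^{nm_2}\ln^{n+1}(1/\epsilon))$ constraints reproduce the expected recourse function on a cube to normalized accuracy $\epsilon$, whatever $K$ is. More generally, for $n\ge2$, the Lipschitz convex functions whose Hessians are generated by a given set of directions all admit a polylogarithmic number of constraints if and only if that set has polylogarithmic packing numbers. Already for $n=2$, a random technology matrix or one fixed quadratic constraint can force $\Omega(\sqrt{K/\ln K})$ constraints at accuracy $K^{-O(1)}$.

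**Keywords:** Stochastic programming, Quadratic programming, Extended formulations, Interior-point methods

**AMS Subject classification:** 90C15, 90C20, 90C48, 90C51, 52A27

## 1. Introduction

This paper studies how many convex quadratic constraints are needed to express an expected recourse function when the number of variables is unrestricted.

The question comes from Oulha and Alzalg [15], who treat two-stage quadratically constrained convex quadratic programs in a Hilbert space. With $m_1$ first-stage constraints, $m_2$ second-stage constraints and $K$ scenarios, their short-step bound is proportional to $\sqrt{m_1+Km_2}$. Every scenario is charged for, while dimension is free. It is therefore natural to try to exchange one for the other. To our knowledge this has not been considered.

On the deterministic side, the closest work concerns extended formulations. Ben-Tal and Nemirovski [3] approximated the disc with logarithmically many linear inequalities. General polygons are harder. Some lattice $N$-gons need $\Omega(\sqrt{N/\ln N})$ linear inequalities [8], and some need semidefinite size $\Omega((N/\ln N)^{1/4})$ [4]. Shitov [18] proved that $O(N^{2/3})$ inequalities always suffice. Saunderson [17] found obstructions to lifts over second-order cones of arbitrary dimension.

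On the stochastic side, the barrier decomposition bounds of [1, 5, 13, 20] all grow with $K$. Cutting planes remove $K$, but use $O(\epsilon^{-n/2})$ inequalities for accuracy $\epsilon$ in $n$ variables [6]. A power-type loss is unavoidable for exact linear models. Indeed, up to an affine map, the lower boundaries of the polygons in [8, Theorem 8] are newsvendor recourse functions with $O(N)$ equally likely integer scenarios.

We fix the number $n$ of linear functionals linking the stages, assume complete recourse, and prove the following.

(i) Suppose that the second-stage constraints are linear and only the linear costs and right-hand sides are random. Then one scenario with $O(2^{nm_2}\ln^{n+1}(1/\epsilon))$ convex quadratic constraints achieves normalized accuracy $\epsilon$ on a cube. For a linear second stage with fixed integer matrices and equally likely integer scenarios bounded by $M$, the merging is exact on $[-M,M]^n$ with $O(\ln^{n+1}(2KM))$ constraints (Theorem 2).

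(ii) For Lipschitz convex functions whose Hessians are generated by a set $A$ of directions, and $n\ge 2$, the worst-case number of constraints is polylogarithmic exactly when the packing numbers of $A$ are (Theorems 1 and 3).

(iii) Already for $n=2$, statement (i) fails if the technology matrix is random or if one fixed quadratic constraint is allowed. Its exponential dependence on $m_2$ is also necessary (Theorem 4).

Several ingredients are borrowed. Normalizing the sections of a convex function by John's theorem [11] is standard for the Monge–Ampère equation [10]. Hierarchies of local neighborhoods appear in [2], and Kwan, Sauermann and Zhao [12] let distant caps share linear inequalities. That fixed matrices give scenario-independent combinatorial structure goes back to Walkup and Wets [19]; see also [9]. Our lower bound adapts the maximum-volume counting argument of [8, 16].

Sections 2 and 3 fix the notation and the problem. Sections 4 and 5 study the second derivatives and the sections of the recourse function. Section 6 gives the construction, and Section 7 bounds its size and proves the lower bound. Section 8 contains examples, and Section 9 concludes.

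## 2. Notations

We write $|\cdot|$ for the Euclidean norm, $t_+=\max(t,0)$, and $D=[-1,1]^n$. The letters $C$ and $c$ denote positive constants that depend only on $n$ and may change from line to line.

A set of unit vectors is *$\delta$-separated* if $|a\pm a'|\ge\delta$ for any two distinct members. For a nonempty set $A$ of unit vectors, $N_A(\delta)$ is the largest size of a $\delta$-separated subset. A volume argument gives $N_A(\delta)\le(3/\delta)^n$ for $\delta\le1$.

A *shape* is a parallelotope
$$B=\{u\in\mathbb R^n:\ |a_i^\top u|\le2^{k_i},\ i=1,\dots,n\},$$
given with its linearly independent unit normals $a_i$ and integers $k_i$. Its gauge is $\|\cdot\|_B$. The dual norm satisfies $\|\sum_i\gamma_i2^{-k_i}a_i\|_B^*=\sum_i|\gamma_i|$. Its lattice is
$$\Lambda_B=\{z:\ a_i^\top z\in2^{k_i}\mathbb Z,\ i=1,\dots,n\}.$$

## 3. Problem formulation and assumptions

Let $p_0,\dots,p_{m_1}$ be continuous convex quadratic functions on a real Hilbert space, and let $\mathcal T$ be a bounded linear map from that space to $\mathbb R^n$. Consider
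$$\min\ p_0(x)+f(\mathcal Tx)\quad\text{s.t.}\quad p_i(x)\le0,\ i=1,\dots,m_1,\qquad f=\sum_{k=1}^K\pi_k\rho^{(k)}. \tag{1}$$
Here $\pi_k$ is the probability of scenario $k$, and each $\rho^{(k)}$ has the form
$$\rho(\chi)=\inf_y\Big\{\tfrac12\langle Q_0y,y\rangle+\langle w_0,y\rangle:\ \tfrac12\langle Q_jy,y\rangle+\langle w_j,y\rangle\le h_j-t_j^\top\chi,\ j=1,\dots,m_2\Big\}. \tag{2}$$
The variable $y$ lies in a real Hilbert space, and the $Q_j$ are bounded, self-adjoint and nonnegative. This is the model of [15] when the coupling functionals span an $n$-dimensional space.

**Definition 1.** An *$m$-constraint recourse function* is a function of the form (2), with $m$ in place of $m_2$, over any real Hilbert space.

**Assumption 1.** Each $\rho^{(k)}$ is finite on $\mathbb R^n$, and $f$ is $1$-Lipschitz on $D$.

The second half is a normalization. If $f$ is $\Lambda$-Lipschitz on $[-R,R]^n$, rescaling turns an error $\epsilon$ below into an error $\Lambda R\epsilon$ on that cube.

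**Assumption 2.** We have $Q_1=\dots=Q_{m_2}=0$, and only $w_0$ and $h$ depend on the scenario.

Under Assumption 2 there are only $m_2$ coupling functionals. One can therefore take $n\le m_2$ even if $x$ is infinite-dimensional.

**Remark 1.** Suppose that $\mathcal T$ maps the feasible set of (1) into $D$, and that $f-\epsilon\le\tilde\rho\le f$ on $D$. Then every minimizer of (1) with $\tilde\rho$ in place of $f$ is $\epsilon$-optimal for (1).

## 4. Second derivatives of the recourse function

In this section we isolate the property of $f$ that Assumption 2 provides.

**Definition 2.** Let $A$ be a set of unit vectors. A convex function $f:\mathbb R^n\to\mathbb R$ is *$A$-convex* if, for every smooth compactly supported $\phi\ge0$, the Hessian of $f*\phi$ lies everywhere in the closed convex cone generated by $\{aa^\top:a\in A\}$.

Nonnegative combinations of $A$-convex functions are $A$-convex. So is $(a^\top\chi-h)_+$ for $a\in A$.

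**Lemma 1.** *Under Assumptions 1 and 2, $f$ is $A$-convex for some $A$ with at most $n2^{m_2}$ elements.*

*Proof.* For $\alpha,\beta>0$, let $\rho_{\alpha\beta}(\chi)$ be the minimum over $y$ of
$$\Psi(y,\chi)=\tfrac12\langle(Q_0+\alpha I)y,y\rangle+\langle w_0,y\rangle+\frac1{2\beta}\sum_{j=1}^{m_2}\big(\langle w_j,y\rangle+t_j^\top\chi-h_j\big)_+^2 .$$
This function is strongly convex in $y$ and has a Lipschitz gradient. Hence the minimizer $y(\chi)$ and the gradient $\nabla\rho_{\alpha\beta}$ are Lipschitz.

For $J\subseteq\{1,\dots,m_2\}$, keep only the penalty terms with $j\in J$ and drop their positive parts. Minimizing over $y$ then gives a convex quadratic polynomial $\rho_J(\chi)$. Its Hessian $H_J$ does not depend on $w_0$ or $h$.

On the set of $\chi$ at which $y(\chi)$ violates exactly the constraints in $J$, we have $\nabla\rho_{\alpha\beta}=\nabla\rho_J$. Therefore $\nabla^2\rho_{\alpha\beta}=H_J$ almost everywhere on that set. Diagonalizing the $H_J$ gives a list $A_{\alpha\beta}$ of $n2^{m_2}$ unit vectors, common to all scenarios, for which $\rho_{\alpha\beta}$ is $A_{\alpha\beta}$-convex.

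The property passes to limits. Suppose that $A_l$-convex functions $f_l$ converge pointwise to a finite function, and that the lists $A_l$ have equal length and converge. The convergence of $f_l$ is locally uniform, so the Hessians of $f_l*\phi$ converge. Their coefficients in terms of the $aa^\top$ are bounded by their traces. Hence the limit function is $(\lim A_l)$-convex.

Now let $\beta\to0$, which gives (2) with $Q_0+\alpha I$ in place of $Q_0$ by the usual convergence of quadratic penalties. Then let $\alpha\to0$, which gives (2). At each step, use a subsequence along which the lists converge. □

## 5. Sections of the recourse function

Throughout Sections 5 and 6, $f$ is $A$-convex and $1$-Lipschitz on $D$.

For $p\in\mathbb R^n$, let $\ell_p$ be the largest affine function of slope $p$ that lies below $f$ on $D$. Put $S_p=f-\ell_p$, and let $\chi_p\in D$ be a zero of $S_p$. The *section* of slope $p$ and height $\nu$ is
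$$\Sigma(p,\nu)=\{\chi\in D:\ S_p(\chi)\le\nu\}.$$
By convexity,
$$\Sigma(p,t\nu)\subseteq\chi_p+t\big(\Sigma(p,\nu)-\chi_p\big)\qquad(t\ge1). \tag{3}$$
Put $\nu_0=2\sqrt n$, so that $S_p\le\nu_0(1+|p|)$ on $D$. For $0<\nu\le\nu_0$, it follows that
$$\Sigma(p,\nu)\supseteq\chi_p+\varrho(D-\chi_p),\qquad\varrho=\frac{\nu}{\nu_0(1+|p|)}. \tag{4}$$

### 5.1. The shape of a section

Let $A_\delta$ consist of the coordinate vectors and a maximal $\delta$-separated subset of $A$. The next lemma shows that every section is comparable to a parallelotope with normals in $A_\delta$.

**Lemma 2.** *There are $c_0>0$ and an integer $\Gamma\ge1$, depending only on $n$, with the following property. If $0<\nu\le\nu_0$ and $\delta\le c_0\varrho$, with $\varrho$ as in (4), then there are a shape $B$ with normals in $A_\delta$ and a point $z\in\Lambda_B$ such that*
$$z+B\subseteq\Sigma(p,\nu)\subseteq z+\Gamma B. \tag{5}$$

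We call such a pair $(B,z)$ a *label* of the section.

*Proof.* Add the coordinate vectors to $A$. By John's theorem there is an ellipsoid $E$ centered at the origin with
$$z_0+E\subseteq\Sigma(p,\nu)\subseteq z_0+nE .$$
Use linear coordinates in which $E$ is the unit ball. Let $\hat a$ be the unit vector that represents, up to a positive factor, the functional $a^\top u$ in these coordinates.

We claim that there is $\eta=\eta(n)\in(0,1/(4n)]$ such that, for every unit vector $e$, some $a\in A$ satisfies $|\hat a^\top e|>\eta$. This is clear for $n=1$. Let $n\ge2$, and suppose that it fails for some $e$.

Write $u=te+v$ with $v\perp e$, and put
$$F(u)=\frac{f(z_0+u)+f(z_0-u)-2f(z_0)}{2\nu}.$$
This function is even, convex and nonnegative, with $F(0)=0$. It is at most $1$ on the unit ball, so $F(v)\le1/4$ for $|v|\le1/4$.

Suppose first that $f$ is smooth. Every $\hat a$ has its component along $e$ at most $\sqrt2\,\eta$ times its orthogonal component. By $A$-convexity,
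$$F_{tt}\le2\eta^2\Delta_vF. \tag{6}$$
For $T>0$, let $\psi=(1-|t|/T-16|v|^2)_+$ and $b(v)=(1-16|v|^2)_+^2$. In the sense of distributions,
$$(\psi^3)_{tt}=\frac6{T^2}\psi-\frac6T\,b(v)\,\delta_{t=0},\qquad\Delta_v\psi^3\le384\,\psi .$$
Multiply (6) by $\psi^3$, integrate by parts, and take $\eta=1/(16T)$. Since $F\ge0$,
$$\frac3{T^2}\int F\psi\,du\le\frac6T\int_{e^\perp}F(v)b(v)\,dv. \tag{7}$$
For general $f$, apply this to mollifications of $f$ and pass to the limit in (7).

We have $\int\psi\,dt=Tb(v)$, so (7) says that the $\psi$-weighted mean of $F$ is at most $1/2$. By evenness, the same holds over the half-space $t>0$. The barycenter of $\psi$ on that half-space is $c_nTe$, where $0<c_n\le1$ depends only on $n$. Choose $T=4n/c_n$, which fixes $\eta\le1/(4n)$. Jensen's inequality gives $F(4ne)\le1/2$.

Both points $z_0\pm4ne$ lie in $D$. Indeed, $D$ contains the unit ball about $z_0$, its facet normals belong to $A$, and $4n\eta\le1$. The values of $S_p$ at these two points are nonnegative, and their sum is
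$$2\nu F(4ne)+2S_p(z_0)\le3\nu .$$
Thus $\Sigma(p,3\nu)$ has diameter at least $8n$. By (3), its diameter is at most $6n$. This contradiction proves the claim.

Apply the claim $n$ times, each time with $e$ orthogonal to the vectors already chosen. This gives $a_1,\dots,a_n\in A$ with $|\det(\hat a_1,\dots,\hat a_n)|>\eta^n$. Return to the original coordinates and put $r_i=\max_{u\in E}a_i^\top u$. For some $c_1=c_1(n)\in(0,1]$,
$$c_1\|u\|_E\le\max_i|a_i^\top u|/r_i\le\|u\|_E .$$

By (4), $r_i\ge\varrho/n$. Also $|u|\le\sqrt n\,\|u\|_E$. Take $c_0=c_1/(2n^{3/2})$, and replace each $a_i$ by a member of $A_\delta$ within distance $\delta$ of $\pm a_i$. The last display then holds with the constants $c_1/2$ and $2$.

Choose $2^{k_i}\in(c_1r_i/8,\,c_1r_i/4]$. The resulting shape satisfies $2B\subseteq E\subseteq(16/c_1)B$. Finally, take $z\in\Lambda_B$ with $\|z-z_0\|_B\le1/2$, and $\Gamma\ge1+16n/c_1$. □

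### 5.2. Changing the slope

**Lemma 3.** *Let $(B,z)$ be a label of $\Sigma(p,\nu)$, where $0<\nu\le\nu_0$.*

*(i) If $\|p'-p\|_B^*\le\nu/(64\Gamma)$, then $1+|p'|\le(1+\sqrt n)(1+|p|)$ and*
$$|S_{p'}-S_p|\le S_p/32+\nu/16\quad\text{on }D. \tag{8}$$

*(ii) If $(B,z)$ is also a label of $\Sigma(p',\nu)$, then $\|p'-p\|_B^*\le\nu$, and $|S_{p'}-S_p|\le\Gamma\nu$ on $\Sigma(p,\nu)$.*

*Proof.* (i) By (3) and (5), $\|\chi-\chi_p\|_B\le2\Gamma(1+S_p(\chi)/\nu)$ on $D$. Hence $\lambda(\chi)=(p'-p)^\top(\chi-\chi_p)$ satisfies $|\lambda|\le(\nu+S_p)/32$. Moreover,
$$S_{p'}=S_p-\lambda+S_{p'}(\chi_p).$$
Evaluating this identity at $\chi_{p'}$ gives $0\le S_{p'}(\chi_p)\le\nu/32$, and (8) follows.

By (4) and (5), $\varrho D\subseteq\Gamma B$. So $|p'-p|\le\nu/(64\varrho)\le\sqrt n\,(1+|p|)$.

(ii) The function $S_{p'}-S_p$ is affine, with absolute value at most $\nu$ on $z+B$. Its slope therefore has dual norm at most $\nu$, and its absolute value is at most $\Gamma\nu$ on $z+\Gamma B$. □

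## 6. The proposed construction

We first build a large system of linear inequalities with a reference point. Every point of the graph of $f$ will have a lift at which only a few slacks differ from their reference values. We color the inequalities so that at most one slack of each color differs. Each color class is then replaced by its Dikin ellipsoid at the reference point. That ellipsoid implies all inequalities of the class, and it still contains the lifts.

Let $0<\epsilon\le1/2$. Put $\nu_s=2^{-s}\nu_0$, and let $L\ge1$ be the least integer with $\Gamma\nu_L\le\epsilon$. Set
$$R=2(1+\sqrt n)^L,\qquad\delta=c_02^{-L}/R .$$
Then $L\le C\ln(1/\epsilon)$ and $\delta\ge\epsilon^C$. Using Lemma 2, fix a label of $\Sigma(p,\nu_s)$ for all $0\le s\le L$ and all $p$ with $1+|p|\le R$.

Let $P$ be any set of slopes of norm at most $1$ such that every point of $D$ is a zero of some $S_p$ with $p\in P$. The whole unit ball is one such set.

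---

**Algorithm 1: Merging the scenarios**

1. *Leaves.* For each label that occurs among the sections $\Sigma(p,\nu_L)$ with $p\in P$, create one node $v$ of level $L$. Give it this label, and a slope $p_v\in P$ that has this label.

2. *Parents.* For $s=L-1,\dots,0$ and each node $v$ of level $s+1$, do the following.
   - Let $(B,z)$ be the label of $\Sigma(p_v,\nu_s)$.
   - In the lattice generated by the vectors $\frac{\nu_s}{64n\Gamma}2^{-k_i}a_i$, take a cell containing $p_v$.
   - For each vertex of the cell, create a node $w$ of level $s$ with label $(B,z)$ and that vertex as its slope $p_w$, unless this node already exists.
   - Call these nodes the parents of $v$, and write $p_v=\sum_w\theta_{vw}p_w$ as a convex combination.

3. *Colors.* Number the nodes that share a level and a label. The color of a node consists of its level, its shape $B$, its number, and the class of $z$ in $\Lambda_B/(23\Gamma\Lambda_B)$.

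4. *Output* Problem (9) below.

---

Every parent satisfies $\|p_w-p_v\|_B^*\le\nu_s/(64\Gamma)$. By Lemma 3(i), slopes at level $s$ satisfy $1+|p|\le2(1+\sqrt n)^{L-s}$, so all the required labels exist. Nodes of level $0$ are called *roots*. We abbreviate $\ell_{p_v}$ and $S_{p_v}$ to $\ell_v$ and $S_v$.

Put $\kappa_v=\nu_s$ for a node of level $s<L$, and $\kappa_v=0$ for a leaf. For a node $v$ of level $s+1$, define the constant $d_v$ by
$$\ell_v=\sum_w\theta_{vw}\ell_w+d_v .$$
Evaluating at $\chi_{p_v}$ and using (8) gives $0\le d_v\le\nu_s/16$.

Introduce a variable $r$ and a variable $u_v$ for each non-leaf, and set $u_v=0$ for leaves. For each non-root $v$ of level $s+1$, put
$$g_v(u)=\sum_w\theta_{vw}u_w-d_v-u_v,\qquad\bar g_v=g_v(\kappa)=\nu_s-d_v-\kappa_v>0 .$$
The merged scenario is
$$\begin{aligned}\tilde\rho(\chi)=\inf_{r,u}\ \ &r\\ \text{s.t.}\ \ &u_v\le r-\ell_v(\chi)&&\text{for every root }v,\\ &\sum_{v\in V}\big(1-g_v(u)/\bar g_v\big)^2\le1&&\text{for every color class }V\text{ of non-roots.}\end{aligned} \tag{9}$$
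It has the form (2). For every $\chi$, the point $u=\kappa$ with $r$ large is strictly feasible.

## 7. Complexity analysis

### 7.1. Upper bounds

For a node $v$ of level $s$, let $U_v=\Sigma(p_v,4\nu_s)$.

**Lemma 4.** *Distinct nodes of the same color have disjoint sets $U_v$. Problem (9) has at most $CN_A(\delta)^nL^{n+1}$ constraints and at most $\epsilon^{-C}$ variables.*

*Proof.* Let $v$ have level $s$ and label $(B,z)$. By construction there is a slope $\hat p$ such that $(B,z)$ labels $\Sigma(\hat p,\nu_s)$ and $\|p_v-\hat p\|_B^*\le\nu_s/(64\Gamma)$. By (8), (3) and (5),
$$U_v\subseteq\Sigma(\hat p,5\nu_s)\subseteq z+11\Gamma B .$$
Distinct nodes of one color have the same shape, and their centers are at $\|\cdot\|_B$-distance at least $23\Gamma$. This proves disjointness.

By Lemma 3(ii), all nodes with this level and label have slopes within dual distance $2\nu_s$ of $\hat p$. There is one such node if $s=L$. Otherwise their slopes are lattice points, so there are at most $(256n\Gamma+1)^n$ of them.

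By (4) and (5), every exponent of a label satisfies
$$2^{-L}/(R\Gamma)\le2^{k_i}\le\sqrt n .$$
Hence at most $(CN_A(\delta)L)^n$ shapes occur, and there are at most $CN_A(\delta)^nL^{n+1}$ colors.

For a root $v$, the set $U_v$ contains a vertex of $D$ that maximizes $p_v^\top\chi$, because $f$ varies by at most $\nu_0$ on $D$. So each color contains at most $2^n$ roots. This bounds the number of constraints.

Finally, the lower bound on $2^{k_i}$ shows that $\Lambda_B\cap D$ has at most $\epsilon^{-C}$ points. Since $N_A(\delta)\le(3/\delta)^n$, there are at most $\epsilon^{-C}$ nodes. □

**Lemma 5.** *On $D$ we have $\max_{v\text{ leaf}}\ell_v\le\tilde\rho\le f$.*

*Proof.* At a feasible point of (9), every $g_v(u)$ is nonnegative. Induction on the level gives $u_v\le r-\ell_v(\chi)$ for all nodes. For a leaf this reads $r\ge\ell_v(\chi)$, which is the first inequality.

For the second, fix $\chi\in D$ and take
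$$r=f(\chi),\qquad u_v=\min\{S_v(\chi),\kappa_v\}.$$
The root constraints hold. Let $v$ have level $s+1$, and put $I_v=\sum_w\theta_{vw}u_w-d_v$. Then $I_v\le S_v(\chi)$.

If every parent has $S_w(\chi)\le\nu_s$, then $I_v=S_v(\chi)$. Otherwise (8) gives $S_v(\chi)\ge\frac{10}{11}\nu_s$. A second use of (8) gives $S_w(\chi)\ge\frac{13}{16}\nu_s$ for every parent, so $I_v\ge\frac34\nu_s\ge\kappa_v$.

In both cases $u_v=\min\{I_v,\kappa_v\}$. Therefore
$$g_v(u)=(I_v-\kappa_v)_+\in[0,\bar g_v].$$

If $g_v(u)\ne\bar g_v$, then some parent has $S_w(\chi)<\nu_s$. By (8), $S_v(\chi)<2\nu_s=4\nu_{s+1}$, so $\chi\in U_v$. By Lemma 4, this happens for at most one node of each color. Each sum in (9) thus has at most one nonzero term, and that term is at most $1$. □

**Theorem 1.** *Let $f$ be $A$-convex and $1$-Lipschitz on $D$, and let $0<\epsilon\le1/2$. There is an $m$-constraint recourse function $\tilde\rho$ with $f-\epsilon\le\tilde\rho\le f$ on $D$ and*
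$$m\le C\,N_A(\epsilon^C)^n\,\ln^{n+1}(1/\epsilon).$$
*Its defining problem has at most $\epsilon^{-C}$ variables and is strictly feasible for every $\chi$.*

*Proof.* Let $p\in P$, and let $v$ be the leaf with the same label as $\Sigma(p,\nu_L)$. By Lemma 3(ii),
$$S_v\le\Gamma\nu_L\le\epsilon\quad\text{on }\{\chi\in D:\ S_p(\chi)=0\}. \tag{10}$$
These zero sets cover $D$. Now apply Lemmas 4 and 5. □

**Theorem 2.** *(i) Under Assumptions 1 and 2, for every $K$ and every $0<\epsilon\le1/2$, there is an $m$-constraint recourse function $\tilde\rho$ with $f-\epsilon\le\tilde\rho\le f$ on $D$ and*
$$m\le C\,2^{nm_2}\ln^{n+1}(1/\epsilon).$$

*(ii) Let $\pi_k=1/K$, and let*
$$\rho^{(k)}(\chi)=\min\{w^{(k)\top}y:\ Wy\le h^{(k)}-T\chi\}$$
*be finite on $\mathbb R^n$. Suppose that $W$ and $T$ are integer matrices, and that $w^{(k)}$ and $h^{(k)}$ are integer vectors with entries bounded in absolute value by an integer $M\ge1$. Then $f$ coincides on $[-M,M]^n$ with an $m$-constraint recourse function, where $m\le C'\ln^{n+1}(2KM)$ and $C'$ depends only on $W$ and $T$.*

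*Proof.* Part (i) follows from Lemma 1 and Theorem 1.

In (ii), constants may depend on $W$ and $T$. By duality, $\rho^{(k)}(\chi)$ is the maximum of $\lambda^\top(T\chi-h^{(k)})$ over the vertices of $\{\lambda\ge0:W^\top\lambda=-w^{(k)}\}$. These vertices have entries $O(M)$ and a common denominator $\Delta$ that depends only on $W$. So $K\Delta f$ is a maximum of finitely many affine functions with integer coefficients and slopes of size $O(KM)$.

Consider the full-dimensional cells of linearity of $f$ in $[-M,M]^n$. By Cramer's rule, each vertex of a cell has a denominator of size $O((KM)^n)$. At such a vertex, the gap between $f$ and any affine piece is either zero or at least $(2KM)^{-O(1)}$. This remains true after rescaling $f$ to be $1$-Lipschitz on $D$.

Run Algorithm 1 with $P$ equal to the set of slopes of the cells, and with $\epsilon=(2KM)^{-O(1)}$ smaller than every nonzero gap. In (10), $S_v$ must then vanish at all vertices of the cell, and hence on the cell. Lemma 5 gives $\tilde\rho=f$, and Lemmas 1 and 4 give the bound on $m$. □

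**Remark 2.** The logarithmic barrier of the merged problem has parameter $m_1+m$. In the setting of Theorem 2(ii), provided that $\mathcal T$ maps the feasible set into $[-M,M]^n$, the factor $\sqrt{m_1+Km_2}$ in the standard short-step bound [7, 14] therefore becomes $\sqrt{m_1+C'\ln^{n+1}(2KM)}$.

We claim no saving in total arithmetic, since (9) has many variables and must first be built. In fixed dimension, the universal barrier [14] also has a parameter independent of $K$. What is new is that the problem remains a convex quadratically constrained program with its ordinary barrier.

### 7.2. Lower bounds

The next lemma rests on the fact that quadratic constraints become almost linear near a point. A positively homogeneous function keeps all of its structure near the origin, so the linear parts of the constraints must encode that structure.

**Lemma 6.** *Let $n\ge2$ and $0<\delta\le1$. Let $a_1,\dots,a_K$ be $\delta$-separated unit vectors, and let $b_1,\dots,b_K\in[1/2,1]$. For $\sigma\in\{0,1\}^K$, put*
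$$f_\sigma(\chi)=\frac1K\sum_{k=1}^K\sigma_kb_k(a_k^\top\chi)_+ .$$
*If every $f_\sigma$ is within $c\,\delta^2K^{-6}$ on $D$ of an $m$-constraint recourse function, then*
$$m\ge c\sqrt{K/\ln(2K/\delta)}-n-2 .$$

*Proof.* Put $M=m+n+2$. We may assume that $M\le\sqrt K$.

*Test points.* For $l\ne k$, the projection of $a_l$ onto $a_k^\perp$ has length at least $\delta/\sqrt2$. A union bound on slabs gives $\zeta_k\in a_k^\perp$ with $|\zeta_k|\le1/2$ and $|a_l^\top\zeta_k|\ge\varrho$ for all $l\ne k$. Here $\varrho\le1/2$ is a constant multiple of $\delta/K$.

The second difference of $f_\sigma$ at the points $\zeta_k$ and $\zeta_k\pm\varrho a_k$ equals $\sigma_kb_k\varrho/K$. List these points as $\xi_1,\dots,\xi_{3K}$, and put $\xi_0=0$. Any two different functions $f_\sigma$ then differ by at least $\gamma=\varrho/(8K)$ at some $\xi_i$. Set
$$\tau=\frac{\gamma}{200K^2},\qquad\epsilon=\frac{\tau\gamma}{20}.$$
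Thus $\epsilon$ is a constant multiple of $\delta^2K^{-6}$. Assume that all approximations have error at most $\epsilon$.

*Linearization.* Fix $\sigma$. Write the objective of its approximation as an additional constraint, with an epigraph variable $r$. We obtain convex quadratic constraints $q_0,\dots,q_m\le0$ in $z=(\chi,r,y)$.

Choose feasible points $z_i$ with $\chi=\xi_i$ and $r=f_\sigma(\xi_i)+2\epsilon$, for $0\le i\le3K$. Let $Z$ be their convex hull and $\bar z$ their average.

If $q_j$ vanishes on $Z$, it vanishes on the affine hull of $Z$. Scale every other $q_j$ so that $\min_Zq_j=-1$. For any $z\in Z$, the point $\bar z$ is a convex combination of $z$, with weight $1/(3K+1)$, and another point of $Z$. Hence $q_j(\bar z)\le-1/(4K)$ for these $j$.

Put $d_i=z_i-z_0$, and write
$$q_j(z_0+d)=q_j(z_0)+\alpha_j(d)+\beta_j(d),$$
where $\alpha_j$ is linear and $\beta_j$ is a nonnegative quadratic form. Since $-1\le q_j\le0$ on the segment $[z_0,z_i]$,
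$$\beta_j(d_i)\le4,\qquad|\alpha_j(d_i)|\le5,\qquad q_j(z_0)+\alpha_j(d_i)\le0. \tag{11}$$

*Encoding.* Consider the vectors
$$v_i=\big(\xi_i,\ f_\sigma(\xi_i),\ \alpha_0(d_i),\dots,\alpha_m(d_i)\big)\in[-5,5]^M .$$
Among them, choose a basis $v_{i_1},\dots,v_{i_l}$ of their span with maximal volume. By Cramer's rule, every $v_i$ is a combination of this basis with coefficients in $[-1,1]$.

The *code* of $\sigma$ consists of the indices $i_1,\dots,i_l$, together with the entries of the basis vectors and the numbers $q_j(z_0)$, all rounded down to multiples of $\tau$. There are at most $\exp(CM^2\ln(2K/\delta))$ codes. It suffices to show that the code determines $\sigma$.

*Decoding.* Let $\sigma'$ have the same code, and mark its data with primes. Fix $i$, write $v_i=\sum_a\lambda_av_{i_a}$ with $|\lambda_a|\le1$, and put $d'=\sum_a\lambda_ad'_{i_a}$.

The $\chi$-component of $d'$ is $\xi_i$. Its $r$-component is at most $f_\sigma(\xi_i)+M\tau$. By (11),
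$$q_j'(z_0')+\alpha_j'(d')\le(M+1)\tau,\qquad\beta_j'(d')\le4M^2 .$$
Since $q_j'(z_0')\le0$, it follows that $q_j'(z_0'+\tau d')\le6K\tau^2$. With $\theta=24K^2\tau^2\le1/2$, the point
$$z=(1-\theta)(z_0'+\tau d')+\theta\bar z'$$
is therefore feasible for $\sigma'$.

The $\chi$-component of $z$ lies in $D$, within distance $\theta$ of $(1-\theta)\tau\xi_i$. The function $f_{\sigma'}$ is positively homogeneous and $1$-Lipschitz. So the $r$-component of $z$ satisfies
$$(1-\theta)\tau f_{\sigma'}(\xi_i)-\theta-\epsilon\ \le\ r\ \le\ 2\epsilon+(1-\theta)\tau f_\sigma(\xi_i)+M\tau^2+\theta .$$
Consequently,
$$(1-\theta)\tau\big(f_{\sigma'}(\xi_i)-f_\sigma(\xi_i)\big)\le3\epsilon+49K^2\tau^2<\tau\gamma/2 .$$
By symmetry, $|f_\sigma(\xi_i)-f_{\sigma'}(\xi_i)|<\gamma$ for all $i$. Hence $\sigma=\sigma'$. □

Let $m_A(\epsilon)$ be the least $m$ such that every $A$-convex function that is $1$-Lipschitz on $D$ is within $\epsilon$ on $D$ of an $m$-constraint recourse function.

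**Theorem 3.** *Let $n\ge2$. For every nonempty set $A$ of unit vectors and all sufficiently small $\epsilon$,*
$$c\sqrt{\frac{N_A(\epsilon^c)}{\ln(1/\epsilon)}}-n-2\ \le\ m_A(\epsilon)\ \le\ C\,N_A(\epsilon^C)^n\ln^{n+1}(1/\epsilon).$$
*In particular, $m_A(\epsilon)$ is polylogarithmic in $1/\epsilon$ if and only if $N_A(\delta)$ is polylogarithmic in $1/\delta$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, take $\delta=\epsilon^{1/(6n+3)}$ and $K=N_A(\delta)\le(3/\delta)^n$. For small $\epsilon$ we have $\epsilon\le c\,\delta^2K^{-6}$. Apply Lemma 6 to a largest $\delta$-separated subset of $A$, with all $b_k=1$. □

## 8. Illustrative examples

**A control problem.** Let $\chi\in\mathbb R^n$ be the state reached at the end of the first stage. A target $\{y:Fy\le h^{(k)}\}$ is then revealed, where $F$ has $m_2$ rows. A square-integrable control $v$ must steer
$$\dot y=Wy+Ev,\qquad y(0)=\chi,$$
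into the target at time $1$, with least energy $\frac12\int_0^1|v|^2dt$.

Eliminating $y$ leaves $m_2$ linear constraints on $v$, in which only $h^{(k)}$ is random. If $(W,E)$ is controllable and the targets are nonempty, Assumptions 1 and 2 hold after scaling. By Theorem 2(i), any number of targets can be merged into one scenario with $O(2^{nm_2}\ln^{n+1}(1/\epsilon))$ constraints.

**Problems that cannot be merged.** The following examples show the limits of Theorem 2(i).

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $n=2$ and $K=2^b\ge2$. Each class below contains a problem with $K$ equally likely scenarios and complete recourse such that $f$ is $4$-Lipschitz on $D$, and every recourse function within $cK^{-16}$ of $f$ on $D$ has at least $c\sqrt{K/\ln K}-4$ constraints.*

*(a) There are two linear constraints, and only the technology vectors $t_j$ are random.*

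*(b) There are three linear constraints and one quadratic constraint, and only $h$ is random.*

*(c) There are $2b+3$ linear constraints, and only $h$ is random.*

*Proof.* Index the scenarios by $k=0,\dots,K-1$, and put
$$F_\sigma(\chi)=\frac1K\sum_k\sigma_k(\chi_1-k\chi_2/K)_+ .$$
Lemma 6 applies to the functions $F_\sigma/2$ with $\delta=1/(4K)$. So for some $\sigma$, approximating $F_\sigma$ within a suitable constant multiple of $K^{-8}$ requires the stated number of constraints. Fix this $\sigma$.

(a) Minimize $y$ subject to $y\ge0$ and $y\ge\sigma_k(\chi_1-k\chi_2/K)$. Then $f=F_\sigma$.

(b) Put $s_k=k/(2K)$. Minimize $y_1$ subject to
$$y_1\ge0,\qquad y_2^2-y_1\le s_k^2+3(1-\sigma_k)-\chi_1,\qquad y_2=\chi_2-s_k,$$
where the equation is written as two inequalities. On $D$,
$$f(\chi)=\frac1K\sum_k\sigma_k(\chi_1-k\chi_2/K+\chi_2^2)_+ .$$
Thus $|f(t\chi)/t-F_\sigma(\chi)|\le t$ on $D$ for $0<t\le1$. If $\tilde\rho$ is within $\epsilon$ of $f$, take $t=\sqrt\epsilon$. Then $\tilde\rho(t\chi)/t$ is within $2\sqrt\epsilon$ of $F_\sigma$, and it has the same number of constraints.

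(c) Write $k/K=\sum_{i=1}^bk_i2^{-i}$ in binary. Minimize $y_*$ subject to
$$y_*\ge0,\qquad y_*\ge y_b-2(1-\sigma_k),\qquad y_0\ge\chi_1,$$
and, for $i=1,\dots,b$,
$$y_i\ge y_{i-1}-k_i,\qquad y_i\ge y_{i-1}-2^{-i}\chi_2-(1-k_i).$$
On $D$, the least feasible $y_b$ is $\chi_1-k\chi_2/K\le2$. Hence $f=F_\sigma$ on $D$. □

In (a) and (b), $m_2$ is constant, yet the number of constraints must grow as a power of $1/\epsilon$. In (c), $\ln(1/\epsilon)=O(m_2)$, while $\Omega(2^{m_2/4}/\sqrt{m_2})$ constraints are needed. So the factor $2^{nm_2}$ in Theorem 2(i) cannot be made subexponential in $m_2$.

## 9. Conclusion

We have shown that, for a fixed linking dimension and complete recourse, scenarios can be traded for dimension when the second stage has fixed linear constraints and a fixed quadratic part in its objective. The number of convex quadratic constraints required is polylogarithmic in the accuracy and independent of $K$. With a random technology matrix or a single quadratic constraint, such a trade is impossible in general.

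For the classes of $A$-convex functions with $n\ge2$, the packing numbers of $A$ decide whether a polylogarithmic bound holds. The exponents in our upper and lower bounds do not match. In particular, we do not know whether the exponent of $\ln(1/\epsilon)$ in Theorem 2 must grow with $n$.
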